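# A SHORT PROOF OF THE ENDMEMBER IDENTIFIABILITY OF CRAIG'S CRITERION: AN AREA COMPARISON FOR THE THREE-SOURCE CASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hyperspectral unmixing (HU) recovers the spectra of pure materials, called endmembers, from pixels in which they are mixed. Craig's criterion estimates them by the vertices of a smallest simplex that contains the data. Lin, Ambikapathi, Li and Chi determined when this succeeds for noise-free mixtures of three linearly independent endmembers, with abundances drawn independently from a density that fills the region allowed by a purity level $\rho$. They showed that $\rho>1/\sqrt2$ is necessary, and that it is sufficient with probability one for infinitely many pixels. We give a short, self-contained proof of their theorem. Following an idea of Fejes Tóth, we compare the caps that two triangles cut from one disc. A single union bound then gives minimality and uniqueness together. The proof needs no determinant estimate, no dual cone, and no classification of the smallest triangles around a disc.

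***Index Terms*—** Hyperspectral unmixing, Craig's criterion, purity level, identifiability, circular caps

## 1. INTRODUCTION

In HU, each pixel is modelled as a convex combination of a few unknown endmembers. Craig [1] proposed to recover them from a minimum volume enclosing simplex (MVES) of the pixels. This works when every endmember occurs as a pure pixel [2]. For three endmembers, Lin et al. [3] showed that much less is required: in their statistical model, the threshold is the purity level $1/\sqrt2$. Their proof quotes the classification of the smallest triangles around a disc. It transfers that classification to a nested family of regions, and reaches the data through a lemma on random convex hulls.

Sufficient conditions for any number $N\ge3$ of endmembers were later given in [4], in terms of a uniform purity level, and in [5], in terms of sufficiently scattered abundances. The two conditions are related in [6]. The shortest earlier argument we know is the determinant proof that goes back to [5]; see also the appendix of [7]. It passes to dual cones and bounds a determinant by Hadamard's inequality and the arithmetic-geometric mean inequality. It then examines the case of equality and rules out the orthogonal matrices that are not permutations. To obtain the theorem of [3] from it, one must also derive the scattering conditions from the sampling model.

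In this work, we prove the theorem of [3] by one strict inequality between areas. Each side of a triangle cuts a cap from the disc circumscribed about the true triangle. We show that, almost surely, a side of an enclosing triangle either lies along a true side or cuts off a strictly smaller cap. Since the three true caps are disjoint, every other enclosing triangle is strictly larger. There is no case of equality to examine. The argument is planar and, unlike [4] and [5], does not cover $N\ge4$.

The comparison of caps is due to Fejes Tóth [8], who used it to show that the regular $n$-gon has least area among the $n$-gons circumscribed about a circle. Three other ideas are already present in [3]: the change to abundance coordinates, the rotational symmetry behind necessity, and the use of countably many null events. Lemma 2 below adapts the tangent-point observation in [3, Sec. 4.3]; a related description of the scattering condition appears in [9, Sec. 2.2]. Our contribution is to apply the cap comparison directly to the triangles that enclose the data, where it is strict. No result from these papers is assumed.

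*Notations:* We write $\|\cdot\|$ for the Euclidean norm and $\mathbf e_1,\mathbf e_2,\mathbf e_3$ for the standard basis of $\mathbb R^3$. Convex and affine hulls are $\mathsf{conv}$ and $\mathsf{aff}$. Area ($\mathrm{vol}$), interior ($\mathsf{int}$) and openness are taken in the plane under discussion. Triangles are closed and include their interiors. A *side line* of a triangle is a line containing one of its sides.

## 2. SIGNAL MODEL AND ASSUMPTIONS

We use the noise-free model of [3],

$$\mathbf x_n=\mathbf A\mathbf s_n,\qquad n=1,2,\ldots,\tag{1}$$

where the columns of $\mathbf A=[\mathbf a_1,\mathbf a_2,\mathbf a_3]\in\mathbb R^{M\times3}$ are the endmembers and $\mathbf s_n\in\mathbb R^3$ is the abundance vector of pixel $\mathbf x_n$. We assume that (A1) the entries of $\mathbf s_n$ are nonnegative, (A2) they sum to one, and (A3) $\mathbf A$ has full column rank.

**Definitions and Properties:**

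- Put $\mathcal X_L=\{\mathbf x_1,\ldots,\mathbf x_L\}$ and $\mathcal S_L=\{\mathbf s_1,\ldots,\mathbf s_L\}$. Their limits are $\mathcal X=\bigcup_L\mathcal X_L$ and $\mathcal S=\bigcup_L\mathcal S_L$.

- Put $\mathcal T_a=\mathsf{conv}\{\mathbf a_1,\mathbf a_2,\mathbf a_3\}$, $\mathcal T_e=\mathsf{conv}\{\mathbf e_1,\mathbf e_2,\mathbf e_3\}$ and $\mathcal H=\mathsf{aff}\,\mathcal T_e$. For a subset of either plane $\mathsf{aff}\,\mathcal T_a$ or $\mathcal H$, $\mathsf{MVES}(\cdot)$ is the set of least-area triangles in that plane which contain it.

- The triangle $\mathcal T_e$ is equilateral, with centre $\mathbf c=[1,1,1]^T/3$. On $\mathcal H$ we have $\|\mathbf s\|^2=1/3+\|\mathbf s-\mathbf c\|^2$, so the inscribed and circumscribed discs of $\mathcal T_e$ are
$$\mathcal D=\{\mathbf s\in\mathcal H:\|\mathbf s\|\le1/\sqrt2\},\qquad \mathcal K=\{\mathbf s\in\mathcal H:\|\mathbf s\|\le1\}.$$
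Their radii are $r=1/\sqrt6$ and $2r$. The disc $\mathcal D$ meets the boundary of $\mathcal T_e$ only at the midpoints $\mathbf m_1,\mathbf m_2,\mathbf m_3$ of its sides.

- A line in $\mathcal H$ at distance $d>0$ from $\mathbf c$ cuts a *cap* from $\mathcal K$. This is the possibly empty part of $\mathcal K$ lying strictly beyond the line, as seen from $\mathbf c$. Its area $\kappa(d)$ depends only on $d$. The line at distance $r$ crosses the interior of $\mathcal K$, so moving it outward strictly shrinks its cap:
$$\kappa(d)<\kappa(r)\quad\text{for all }d>r.\tag{2}$$

**Definition 1** *(Purity level [3]) For $\rho\in[1/\sqrt3,1]$, let $\mathcal R(\rho)=\{\mathbf s\in\mathcal T_e:\|\mathbf s\|\le\rho\}$. The data have purity level $\rho$ if the $\mathbf s_n$ are drawn independently from $\mathcal R(\rho)$ with a common density such that*

*(A4) every measurable subset of $\mathcal R(\rho)$ of positive area has positive probability.*

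## 3. ENDMEMBER IDENTIFIABILITY OF MVES

The following is the main theorem of [3].

**Theorem 1** *Assume (A1) to (A4), with purity level $\rho\in[1/\sqrt3,1]$.*

*(S1): For any $L$, if $\mathsf{MVES}(\mathcal X_L)=\{\mathcal T_a\}$, then $\rho>1/\sqrt2$.*

*(S2): If $\rho>1/\sqrt2$, then $\Pr\{\mathsf{MVES}(\mathcal X)=\{\mathcal T_a\}\}=1$.*

*Proof:* By (A3), $\mathbf s\mapsto\mathbf A\mathbf s$ is an affine bijection from $\mathcal H$ onto $\mathsf{aff}\,\mathcal T_a$. It therefore preserves triangles, inclusions and ratios of areas. So it suffices to prove both statements with $\mathcal S_L,\mathcal S,\mathcal T_e$ in place of $\mathcal X_L,\mathcal X,\mathcal T_a$.

For (S1), suppose that $\rho\le1/\sqrt2$, so that $\mathcal S_L\subseteq\mathcal D$. Rotating $\mathcal T_e$ about $\mathbf c$ through $60^\circ$ gives a different triangle of the same area which still contains $\mathcal D$. Hence $\mathcal T_e$ cannot be the unique MVES of $\mathcal S_L$.

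For (S2), let $\rho>1/\sqrt2$ and put $\mathcal U=\{\mathbf s\in\mathsf{int}(\mathcal T_e):\|\mathbf s\|<\rho\}$. This set is open, and

$$\mathcal D\setminus\{\mathbf m_1,\mathbf m_2,\mathbf m_3\}\subseteq\mathcal U\subseteq\mathcal R(\rho).\tag{3}$$

We need two observations, which are proved in Appendices 4.1 and 4.2.

**Lemma 1** *With probability one, every triangle containing $\mathcal S$ contains $\mathcal U$.*

**Lemma 2** *If a triangle contains $\mathcal U$, then each of its side lines either is a side line of $\mathcal T_e$ or has distance greater than $r$ from $\mathbf c$.*

Work on the event of Lemma 1, and let $\mathcal T\ne\mathcal T_e$ be a triangle containing $\mathcal S$. Let $d_1,d_2,d_3$ be the distances from $\mathbf c$ to its side lines. By Lemma 2, every $d_i\ge r$. At least one $d_i>r$, because a triangle is determined by its three side lines.

Since $\mathbf c\in\mathcal U\subseteq\mathcal T$, the set $\mathcal K\setminus\mathcal T$ is the union of the three caps cut off by these lines. The union bound and (2) give

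$$\mathrm{vol}(\mathcal T)\;\ge\;\mathrm{vol}(\mathcal K)-\sum_{i=1}^3\kappa(d_i)\;>\;\mathrm{vol}(\mathcal K)-3\kappa(r)\;=\;\mathrm{vol}(\mathcal T_e).\tag{4}$$

The last step holds because $\mathcal T_e$ is inscribed in $\mathcal K$, so that $\mathcal K$ is the disjoint union of $\mathcal T_e$ and its three caps. As $\mathcal T_e$ itself contains $\mathcal S$, (4) shows that $\mathsf{MVES}(\mathcal S)=\{\mathcal T_e\}$. ■

## 4. APPENDIX

### 4.1. Proof of Lemma 1

Consider the countably many open discs in $\mathcal U$ with rational centre and rational radius. By (3) and (A4), each has some probability $p>0$, so $\mathcal S$ misses it with probability $\lim_{L\to\infty}(1-p)^L=0$. Thus, with probability one, $\mathcal S$ meets all of them. Every neighbourhood of a point of $\mathcal U$ contains such a disc, so $\mathcal U$ then lies in the closure of $\mathcal S$. The lemma follows because triangles are closed. ■

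### 4.2. Proof of Lemma 2

Let $\ell$ be a side line of the triangle, and let $\mathbf p$ be the point of $\ell$ nearest to $\mathbf c$. The open set $\mathcal U$ lies in the interior of the triangle, so $\mathbf p\notin\mathcal U$. If $\|\mathbf p-\mathbf c\|\le r$, then $\mathbf p\in\mathcal D$, and (3) forces $\mathbf p=\mathbf m_k$ for some $k$. In that case $\ell$ is the line through $\mathbf m_k$ perpendicular to $\mathbf m_k-\mathbf c$, which is a side line of $\mathcal T_e$. ■

## 5. CONCLUSION AND FUTURE DIRECTION

For three endmembers under (A1) to (A4), the necessity of $\rho>1/\sqrt2$ comes from one rotation. Its almost sure sufficiency for infinitely many pixels comes from the single comparison (4). That comparison relies on the disjointness of the three true caps. For $N\ge4$, the facets of the regular simplex cut overlapping caps from its circumscribed ball, so the last step of (4) fails, and one should use [4] or [5]. We leave open whether a comparably short volume comparison exists in those dimensions.
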